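# The Complexity of Minimizing Finite Sums under Expected Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many component gradients are needed to minimize a smooth, strongly convex average of $n$ convex functions under expected smoothness. Nitanda's accelerated mini-batch SVRG uses $O((n+\min\{\kappa,n\sqrt\kappa\})\log(1/\epsilon))$ gradients, and its analysis needs only this condition. Later methods replace the minimum by $\sqrt{n\kappa}$ when every component is smooth. We show that no improvement is possible under expected smoothness: for $\kappa\ge n$, Nitanda's bound is optimal up to an absolute constant among all randomized algorithms. The dimension of our hard problems does not depend on $\epsilon$. We also treat non-strongly convex problems, and we show that a proximal oracle restores the $\sqrt{n\kappa}$ rate.

## 1 Introduction

This paper concerns the problem

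$$\underset{x\in\mathbb R^d}{\mathrm{minimize}}\ \ f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where the $f_i$ are convex and differentiable and $f$ has a minimizer $x_*$. We write $e(x)=f(x)-f(x_*)$. Many analyses of stochastic methods use the components only through the following condition, known as *expected smoothness* [4, 5].

**Assumption 1.** The function $f$ is $L$-smooth, and for all $x$,

$$\frac1n\sum_{i=1}^n\|\nabla f_i(x)-\nabla f_i(x_*)\|^2\le 2\mathcal L\,e(x).\tag{2}$$

Some of our results involve two further conditions.

**Assumption 2.** The function $f$ is $\mu$-strongly convex.

**Assumption 3.** Each $f_i$ is $L_{\max}$-smooth. The value $L_{\max}=\infty$ imposes nothing.

Assumption 3 implies Assumption 1 with $L=\mathcal L=L_{\max}$. Throughout, $2\mu\le L\le\mathcal L\le L_{\max}$. When comparing methods, we take $\mathcal L=L$ and put $\kappa=L/\mu$.

Nitanda's methods (Acc-Prox-SVRG [2], AMSVRG [1]) combine accelerated gradient descent with mini-batch SVRG [3]. Their complexity is

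$$O\Big(\big(n+\min\{\kappa,\ n\sqrt\kappa\}\big)\log\frac1\epsilon\Big).\tag{3}$$

The paper [1] assumes $L_{\max}=L$. For that class, (3) is known not to be optimal, since Katyusha [6] replaces the minimum by $\sqrt{n\kappa}$. However, the proof of (3) uses only Assumptions 1 and 2, whereas Katyusha needs a version of (2) between arbitrary pairs of points. We ask whether (3) can be improved on the class that its proof actually covers.

The known lower bounds leave this open. Those for smooth components [7, 8, 9, 10] give at most the coefficient $\sqrt{n\kappa}$ when $\kappa\ge n$. The $n^{3/4}\sqrt\kappa$ bound of [11] concerns mean-square smoothness, which is a different condition. The usual quadratic examples do not help, because for quadratic components (2) is translation invariant and so holds between all pairs of points.

Two other lines of work are close to ours. Acceleration is known to fail for certain stochastic oracles [12, 13], but those bounds use an unlimited supply of fresh samples, and the weak-growth oracle of [13] does not return gradients of fixed convex functions. It also fails for a single nonsmooth function with a quadratic upper bound [14]. Here $f$ is smooth, and the algorithm may revisit any component.

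We prove that **(3) is optimal for every $\kappa\ge n$, including its logarithm**. At $\kappa=n^2$, this raises the known lower bound by a factor of at least $\sqrt n$. More generally, put

$$B=\min\Big\{\frac{\mathcal L}{\mu},\ \ n\sqrt{\frac L\mu},\ \ \sqrt{\frac{nL_{\max}}{\mu}}\Big\}.$$

We show that the complexity under Assumptions 1–3 is

$$\Theta\Big(n+\frac{n\log(1/\epsilon)}{\log(1+n/B)}\Big).$$

For $B\ge n$, this is $\Theta(B\log(1/\epsilon))$. Thus the better of AMSVRG and Katyusha is always optimal, after suitable tuning.

Our lower bounds hold for every *local oracle*: the answer to a query $(i,x)$ may be anything determined by $f_i$ on arbitrarily small neighborhoods of $x$. This includes values, gradients and all higher derivatives that exist. Algorithms may be randomized and adaptive, with no restriction on the span or norm of their queries.

Several ingredients of the construction are known. Placing components on orthogonal blocks appears in [19, 8, 9]. Hiding a minimizer in nested cubes goes back to [15], with a distributional analysis in [16]. Local smoothing of a maximum is used in [17], and the hard function of [14] is a squared maximum norm. We add a way to join infinitely many scales while preserving smoothness, strong convexity and (2). We also give a counting argument that controls the extra information revealed by smoothing.

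Sections 2 and 3 review AMSVRG and two smoothed maxima. Section 4 constructs the hard problems and proves the complexity bounds. Section 5 shows that a proximal oracle is strictly more powerful.

## 2 Accelerated Mini-batch SVRG

We write $(\cdot,\cdot)$ for the Euclidean inner product. A stage of AMSVRG takes points $y_0,z_0$, a length $m\ge1$ and a parameter $p\in(0,\frac12]$. It computes $\nabla f(y_0)$ and then, for $k=0,\dots,m$, sets

$$
\begin{aligned}
x_{k+1}&=(1-\tau_k)y_k+\tau_kz_k,\\
v_{k+1}&=\nabla f_{I_{k+1}}(x_{k+1})-\nabla f_{I_{k+1}}(y_0)+\nabla f(y_0),\\
y_{k+1}&=x_{k+1}-v_{k+1}/L,\qquad z_{k+1}=z_k-\alpha_{k+1}v_{k+1}.
\end{aligned}
$$

Here $\alpha_{k+1}=\frac{k+2}{4L}$ and $1/\tau_k=L\alpha_{k+1}+\frac12$. The function $f_{I_{k+1}}$ is the average over a uniformly random subset of components. Its size is the least $b$ with $4\mathcal L\alpha_{k+1}\frac{n-b}{b(n-1)}\le p$, where the fraction is $0$ if $b=n$. For $\mathcal L=L$, these are the parameters of [1].

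The next lemma is Theorem 1 of [1] under the weaker hypothesis. The Supplementary Materials repeat Nitanda's argument to confirm that this hypothesis suffices.

**Lemma 1.** *Under Assumption 1, a stage uses $O(n+\min\{\mathcal Lm^2/(Lp),\,nm\})$ gradients and satisfies*

$$\mathbb E\,e(y_{m+1})\le\frac{8L\|z_0-x_*\|^2}{(m+2)^2}+\frac52\,p\,e(y_0).$$

We also use the guarantee for $\mathrm{Katyusha}^{\mathrm{ns}}$ [6]. Let $F$ be an average of $n$ convex $M$-smooth functions, with minimizer $x_F$. Starting from $x_0$ and using $O(nk)$ gradients, that method returns $\hat x$ with

$$\mathbb EF(\hat x)-F(x_F)=O\Big(\frac{F(x_0)-F(x_F)}{k^2}+\frac{M\|x_0-x_F\|^2}{nk^2}\Big).\tag{4}$$

## 3 Smoothed Maxima

For $\delta>0$, define

$$S(u)=\max_{\|y\|_1\le1}\Big\{(y,u)-\frac\delta2\|y\|^2\Big\}.$$

This function is convex, $1$-Lipschitz and $(1/\delta)$-smooth, and

$$\|u\|_\infty-\delta/2\le S(u)\le\|u\|_\infty.$$

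The maximizer is $y_j=\operatorname{sign}(u_j)(|u_j|-\xi)_+/\delta$ for a multiplier $\xi\ge0$. Since every $|y_j|\le1$, we have $\xi\ge\|u\|_\infty-\delta$. Therefore

$$|u_j|<\|u\|_\infty-\delta\quad\Longrightarrow\quad y_j=0.\tag{5}$$

All such coordinates can be deleted without changing $S$ near $u$.

For $\rho>0$, define also

$$H_\rho(s)=\max_{0\le\lambda\le1}\{\lambda s-\rho\lambda^2/2\}.$$

This equals $0$ for $s\le0$, equals $s^2/(2\rho)$ on $[0,\rho]$, and equals $s-\rho/2$ for $s\ge\rho$. Its maximizer is $\lambda=H_\rho'(s)$, and $H_\rho(s)\ge\rho\lambda^2/2$.

## 4 Lower Bounds

We first construct one *block*, a random function $\phi$ on $\mathbb R^K$. Its minimizer has an infinite expansion in vector-valued digits. Far from the minimizer, $\phi$ depends only on the leading digits.

Fix an integer $K\ge16$ and $\theta\in(0,1]$. Put $\gamma=\theta/32$ and $\delta=1/(2K\theta)$. For each *level* $l\ge0$, put

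$$r_l=\gamma^l,\qquad T_l=r_l/\theta,\qquad G_l=16Kr_l,\qquad\rho_l=G_lT_l/20.$$

Let $W=\{\pm\frac1{2K},\pm\frac3{2K},\dots,\pm\frac{2K-1}{2K}\}$, a grid of $2K$ points with spacing $1/K$. Draw digits $\omega_0,\omega_1,\dots$ independently and uniformly from $W^K$, and set

$$a_0=0,\qquad a_{l+1}=a_l+r_l\omega_l,\qquad a_*=\lim_l a_l.$$

Define

$$
\begin{aligned}
P_l(x)&=\frac12\|x-a_l\|^2+G_l\Big(r_lS\Big(\frac{x-a_{l+1}}{r_l}\Big)-\frac{T_l}4\Big),\\
h(x)&=\sum_{l\ge0}H_{\rho_l}\big(P_l(x)-P_{l+1}(x)\big),\\
\phi(x)&=\frac12\|x-a_*\|^2+h(x).
\end{aligned}
$$

The main case is $\theta=1$. Smaller values are needed only when $B=O(n)$.

### 4.1 Query analysis of the blocks

Our key lemma says that a block needs on the order of $K$ queries for each digit.

**Lemma 2.** *Suppose that $\theta=1$ or $K=16$. Let $\phi_1,\dots,\phi_n$ be independent blocks. If an algorithm makes at most $N$ local queries to them in total and outputs $\hat x^1,\dots,\hat x^n$, then*

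$$\mathbb E\sum_{i=1}^n\phi_i(\hat x^i)\ge\frac{nK}{16}\,\gamma^{384N/(nK)}.$$

*If $N\le n/2$, the left side is at least $nK/16$.*

We need two deterministic facts about a block. Their proofs are in the Supplementary Materials.

**Lemma 3 (Locality).** *If $\|x-a_{l+1}\|_\infty\ge T_l/2$, then $\phi(x)\ge\frac25K\gamma^{2l}$, and on a neighborhood of $x$,*

$$\phi=P_l+\sum_{k<l}H_{\rho_k}(P_k-P_{k+1})-\frac12\sum_{k\ge l}\rho_k.\tag{6}$$

**Lemma 4 (Regularity).** *The function $h$ is nonnegative, convex and $112K^2\theta$-smooth. Moreover,*

$$h(a_*)=0,\qquad\|\nabla h\|^2\le5120K\theta\,h,\qquad\|a_*\|^2\le2K,\qquad\phi(0)\le19K.$$

For $\theta=1$, the smoothness constant has order $K^2$, while the constant relevant to (2) has order $K$. These two orders produce the two terms of the minimum in (3).

*Proof of Lemma 2.* We condition on the algorithm's random bits, so that it is deterministic.

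**Few queries.** Suppose $N\le n/2$. The event that block $i$ is never queried, and the output on that event, depend only on the other blocks. The uniform distribution on $W$ has variance at least $1/4$. Conditionally on this event, therefore,

$$\mathbb E\phi_i(\hat x^i)\ge\tfrac12\mathbb E\|\hat x^i-a_*^i\|^2\ge K/8.$$

At least $n/2$ blocks are never queried, which gives the claim. From now on, $N>n/2$.

**A simulation of the oracle.** Each block has a *current level* $l$, initially $0$, and its earlier digits are known. A *probe* of a pair $(j,w)\in\{1,\dots,K\}\times W$ asks whether $\omega_{l,j}=w$. Coordinate $j$ is *found* once one of its probes succeeds.

A *scan* at $x$ proceeds as follows.

1. Put $u=(x-a_l)/r_l$. List all pairs in decreasing order of the score $|u_j-w|$, breaking ties by a fixed rule.
2. Go down the list, probing each pair unless it was probed before or its coordinate is already found. The first pair with $\omega_{l,j}=w$, whether found now or earlier, has score $s=\|u-\omega_l\|_\infty$.
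3. Continue in the same way through all pairs of score greater than $s-1/K$, and stop.

The scan *passes* if $s<1/2$ and *fails* otherwise. To process a point $x$, we scan at $x$. After each pass, we disclose $\omega_l$, raise the current level by one and scan at $x$ again. We stop at the first failure. We process every query in this way, and finally the $n$ outputs.

After a failure at level $l$, the query can be answered as follows.

If $\theta=1$, Lemma 3 applies at level $l$. The functions $P_0,\dots,P_{l-1}$ and the point $a_l$ are known. The scan has found every coordinate with $|u_j-\omega_{l,j}|>s-1/K=s-2\delta$. By (5), these determine $P_l$ near $x$. By (6), they determine $\phi$ near $x$.

If $\theta<1$, we also disclose $\omega_l$ and $\omega_{l+1}$, and we raise the current level by two. This suffices because

$$\|x-a_{l+2}\|_\infty\ge r_l/2-r_{l+1}\ge r_l/64=T_{l+1}/2,$$

so Lemma 3 applies at level $l+1$.

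The entire run is thus a decision tree that uses only probes and disclosures. Given its history, the coordinates that are neither found nor disclosed are independent, and each is uniform on its unprobed values.

Let $l_i$ be the final current level of block $i$, and put $\Lambda=\sum_i l_i$. In both cases, Lemma 3 gives

$$\phi_i(\hat x^i)\ge\tfrac25K\gamma^{2l_i}.\tag{7}$$

We will show that

$$\mathbb E\Lambda\le64(N+n)/K.\tag{8}$$

An open interval of length $1$ contains at most $K$ points of $W$. Hence the first scan of a level passes with probability at most $2^{-K}$. Each processed point therefore causes at most two passes in expectation, and $\mathbb E\Lambda\le4(N+n)$. This proves (8) for $K=16$. It also shows that $\mathbb E\Lambda$ is finite in the remaining case $\theta=1$.

**Counting probes when $\theta=1$.** Let $Q$ be the total number of probes. Every probe succeeds with conditional probability at least $1/(2K)$, so step 2 uses at most $2K$ probes in conditional expectation. Each coordinate has at most two values with score in $(s-1/K,s]$, so step 3 uses at most $2K$ probes. There are at most $N+n+\Lambda$ scans. Consequently,

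$$\mathbb EQ\le4K(N+n+\mathbb E\Lambda).\tag{9}$$

For a bound in the other direction, fix a block, a level $l$ and a coordinate $j$. Condition on all digit coordinates except this one. Follow the branch on which its probes are answered negatively, until the run ends, the level is passed, or its last possible value is probed. Let $w_1,\dots,w_k$ be the values probed on this branch.

Suppose $k<K$. The level cannot be passed on this branch. Indeed, a pass with $j$ not found requires probing all $w$ with $|u_j-w|\ge1/2$, and there are at least $K$ such values. A pass therefore requires $\omega_{l,j}\in\{w_1,\dots,w_k\}$, which has probability $k/(2K)$. It follows that for every $k$, including $k\ge K$,

$$\Pr(\text{level }l\text{ is passed})\le k/K.$$

On the other hand, the expected number of probes of this coordinate is at least

$$\sum_{k'=1}^k\Big(1-\frac{k'-1}{2K}\Big)\ge\frac k2\ge\frac K2\Pr(\text{level }l\text{ is passed}).$$

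Remove the conditioning and sum over coordinates, levels and blocks. We obtain $\mathbb EQ\ge\frac{K^2}2\mathbb E\Lambda$. Together with (9) and $K\ge16$, this gives $\mathbb E\Lambda\le16(N+n)/K$, which proves (8).

Finally, (7), (8) and Jensen's inequality give

$$\mathbb E\sum_i\phi_i(\hat x^i)\ge\tfrac25nK\gamma^{2\mathbb E\Lambda/n}\ge\tfrac25nK\gamma^{128(N+n)/(nK)}.$$

Since $N+n\le3N$, the lemma follows. ∎

### 4.2 Finite sums

We now assign one block to each component.

**Theorem 1.** *There is an absolute constant $C$ with the following property. For all $n\ge1$, $R>0$ and $0<2\mu\le L\le\mathcal L\le L_{\max}$, there is a distribution over problems (1) in dimension $d\le16n+B$. Every problem in it satisfies Assumptions 1–3, $\|x_*\|\le R$ and $e(0)\le10\mu R^2$. For every $N$, every randomized algorithm making at most $N$ local queries has*

$$\mathbb E\,e(\hat x)\ge\frac{\mu R^2}{32}\Big(1+\frac nB\Big)^{-CN/n}.$$

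*If $N\le n/2$, then $\mathbb E\,e(\hat x)\ge\mu R^2/32$.*

*Proof.* Choose

$$K=\max\Big\{16,\Big\lfloor\frac B{5120n}\Big\rfloor\Big\},\qquad\theta=\min\Big\{1,\frac B{81920n}\Big\}.$$

Then $\theta=1$ or $K=16$, and

$$5120\,nK\theta\le\frac{\mathcal L}\mu,\qquad224K^2\theta\le\min\Big\{\frac L\mu,\frac{L_{\max}}{n\mu}\Big\}.\tag{10}$$

To check the second inequality, note that its left side is at most $(B/n)^2$ if $\theta=1$, and at most $B/n$ otherwise. Both quantities are bounded by its right side.

For $x=(x^1,\dots,x^n)\in(\mathbb R^K)^n$, define

$$f_i(x)=\frac\mu2\|x\|^2+n\mu\Big(\phi_i(x^i)-\frac12\|x^i\|^2\Big).$$

Then $f(x)=\mu\sum_i\phi_i(x^i)$, the minimizer is $x_*=(a_*^1,\dots,a_*^n)$, and $f(x_*)=0$.

Up to an affine term, $f_i$ equals $\frac\mu2\|x\|^2+n\mu h_i(x^i)$. By Lemma 4, it is $\mu$-strongly convex and $\mu(1+112nK^2\theta)$-smooth. Because the blocks are orthogonal, $f$ is $\mu(1+112K^2\theta)$-smooth. By (10) and $2\mu\le L$, these constants are at most $L_{\max}$ and $L$, respectively.

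Put $\nu=2560K\theta$. The Cauchy–Schwarz inequality, Lemma 4 and (10) give

$$
\begin{aligned}
\|\nabla f_i(x)-\nabla f_i(x_*)\|^2
&\le\mu^2\big(\|x-x_*\|+n\|\nabla h_i(x^i)\|\big)^2\\
&\le\mu^2(1+n\nu)\Big(\|x-x_*\|^2+\frac n\nu\|\nabla h_i(x^i)\|^2\Big)\\
&\le2\mathcal L\Big(\frac\mu2\|x-x_*\|^2+n\mu h_i(x^i)\Big).
\end{aligned}
$$

Averaging over $i$ proves (2).

A local query to $f_i$ can be answered by one local query to $\phi_i$, so Lemma 2 applies. We also have

$$K^{-1}\log(1/\gamma)=O(\log(1+n/B)).$$

Indeed, if $\theta=1$, the left side is $O(n/B)$ and $n/B\le1$. Otherwise, $1/\gamma$ is a constant multiple of $n/B$, and $n/B>1/81920$.

Finally, replace each $f_i(x)$ by $\sigma^2f_i(x/\sigma)$, where $\sigma^2=R^2/(2nK)$. This preserves Assumptions 1–3. Lemmas 2 and 4 now give all the stated bounds. ∎

We first apply Theorem 1 to non-strongly convex problems. The upper bounds in the next two theorems follow from Lemma 1 and (4), as shown in Supplementary Section C.

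**Theorem 2.** *Consider Assumption 1 with $\|x_*\|\le R$, and let $0<\epsilon\le LR^2/128$. Guaranteeing $\mathbb E\,e(\hat x)\le\epsilon$ requires*

$$\Omega\Big(n+\min\Big\{\frac{\mathcal LR^2}\epsilon,\ n\sqrt{\frac{LR^2}\epsilon}\Big\}\Big)$$

*local queries. Stages of AMSVRG attain this order up to an additive $O(n\log\log(4n))$.*

*Proof of the lower bound.* Apply Theorem 1 with $L_{\max}=\infty$ and $\mu=64\epsilon/R^2$. It forces $N>n/2$ and $\epsilon\ge2\epsilon\exp(-CN/B)$. Hence $N=\Omega(n+B)$. ∎

In particular, let $\mathcal L=L$. Any method with error $O(LR^2/k^2)$ after $k$ iterations must use $\Omega(\min\{k,n\})$ gradients per iteration on average. The growing batch sizes of [1] therefore have the smallest possible order on this class.

Next we turn to strongly convex problems.

**Theorem 3.** *Under Assumptions 1–3, let $0<\epsilon\le10^{-3}$. The number of queries needed to guarantee $\mathbb E\,e(\hat x)\le\epsilon\,e(0)$ is*

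$$\Theta\Big(n+\frac{n\log(1/\epsilon)}{\log(1+n/B)}\Big).$$

*The lower bound holds for every local oracle, and the upper bound uses only gradients. If $L_{\max}=\infty$, AMSVRG attains it.*

*Proof of the lower bound.* Theorem 1 forces $N>n/2$ and $320\epsilon\ge(1+n/B)^{-CN/n}$. Take logarithms, and note that $\log(1/(320\epsilon))=\Omega(\log(1/\epsilon))$. ∎

Table 1 compares these results with earlier bounds.

**Table 1.** Complexity under expected smoothness, with $\mathcal L=L$, $R=1$ and $\kappa\ge n$. The notation $\tilde O,\tilde\Omega$ hides logarithms.

| Convexity | Result | Complexity |
|---|---|---|
| General convex | AMSVRG [1] | $\tilde O(n+\min\{L/\epsilon,\,n\sqrt{L/\epsilon}\})$ |
| | Earlier lower bound [7] | $\Omega(n+\sqrt{nL/\epsilon})$ |
| | **Theorem 2** | $\Omega(n+\min\{L/\epsilon,\,n\sqrt{L/\epsilon}\})$ |
| Strongly convex | AMSVRG [1] | $O(\min\{\kappa,\,n\sqrt\kappa\}\log(1/\epsilon))$ |
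| | Earlier lower bound [7] | $\tilde\Omega(\sqrt{n\kappa})$ |
| | **Theorem 3** | $\Theta(\min\{\kappa,\,n\sqrt\kappa\}\log(1/\epsilon))$ |

The construction also sharpens [7, Theorem 8] in the classical case $L_{\max}=L$, $\kappa\ge n$. That theorem has the factor $\log(\epsilon^{-1}\sqrt{n/\kappa})$ and a dimension that grows with $1/\epsilon$. We obtain the factor $\log(1/\epsilon)$ in dimension $O(\sqrt{n\kappa})$, using one distribution for all accuracies.

## 5 Proximal Scheme

When complexity is measured by $L_{\max}$ alone, proximal queries give no polynomial advantage over gradients [7]. Under expected smoothness, they do. We use the Moreau smoothing of [7, Section 3], after centering the components as in SVRG.

**Theorem 4.** *Under Assumptions 1 and 2, $O((n+\sqrt{n\mathcal L/\mu})\log(1/\epsilon))$ component gradient and proximal queries suffice for $\mathbb E\,e(\hat x)\le\epsilon\,e(0)$, where $0<\epsilon\le\frac12$.*

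*Proof.* Given $\tilde x$, put $\Delta=e(\tilde x)$ and

$$\tilde f_i(x)=f_i(x)-(\nabla f_i(\tilde x)-\nabla f(\tilde x),x).$$

These functions have average $f$. The vector $\nabla\tilde f_i(x)$ is $\nabla f_i(x)-\nabla f_i(x_*)$ minus the centered version of $\nabla f_i(\tilde x)-\nabla f_i(x_*)$. Thus (2) gives

$$\frac1n\sum_i\|\nabla\tilde f_i(x)\|^2\le4\mathcal L(e(x)+\Delta).$$

Let $F_i(x)=\min_y\{\tilde f_i(y)+8\mathcal L\|y-x\|^2\}$. This function is convex and $16\mathcal L$-smooth, and one proximal query to $f_i$ gives its gradient. By convexity,

$$\tilde f_i-\frac{\|\nabla\tilde f_i\|^2}{32\mathcal L}\le F_i\le\tilde f_i.$$

The average $F$ therefore satisfies

$$\tfrac78e(x)-\tfrac18\Delta\le F(x)-f(x_*)\le e(x).\tag{11}$$

So $F$ has a minimizer $x_F$, with $F(x_F)\le f(x_*)$ and $e(x_F)\le\Delta/7$. It follows that $\|\tilde x-x_F\|^2\le8\Delta/\mu$ and $F(\tilde x)-F(x_F)\le9\Delta/8$.

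By (4), $O(n+\sqrt{n\mathcal L/\mu})$ queries produce $\hat x$ with $\mathbb EF(\hat x)\le F(x_F)+\Delta/8$. Then (11) gives $\mathbb E\,e(\hat x)\le2\Delta/7$. Repeating this procedure proves the theorem. ∎

For $\mathcal L=L$ and $\kappa\ge n^2$, proximal queries thus save a factor of order $\sqrt n$ over every local oracle.

## 6 Conclusion

Under expected smoothness, suitably tuned AMSVRG is optimal for strongly convex finite sums, up to an absolute constant. Improving it requires more structure in the components or a nonlocal oracle. For non-strongly convex problems, our bounds match up to an additive $O(n\log\log(4n))$ term, whose necessity we do not address.

# Supplementary Materials

## A Proof of Lemma 1

Condition on the history before step $k$. Write $x=x_{k+1}$, $\alpha=\alpha_{k+1}$, $g=\nabla f(x)$, $\sigma^2=\mathbb E\|v_{k+1}-g\|^2$ and $V_k=\frac12\|z_k-x_*\|^2$.

Sampling without replacement multiplies the single-sample variance by $\frac{n-b}{b(n-1)}$. By (2), that variance is at most $4\mathcal L(e(x)+e(y_0))$. The choice of $b$ therefore gives $\alpha\sigma^2\le p(e(x)+e(y_0))$.

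Smoothness of $f$, the update of $z_k$ and convexity give, respectively,

$$
\begin{aligned}
\mathbb E\,e(y_{k+1})&\le e(x)-\frac{\|g\|^2-\sigma^2}{2L},\\
\alpha(g,z_k-x_*)&=V_k-\mathbb EV_{k+1}+\frac{\alpha^2}2(\|g\|^2+\sigma^2),\\
(g,z_k-x_*)&\ge\tau_k^{-1}e(x)-(\tau_k^{-1}-1)e(y_k).
\end{aligned}
$$

Combining these inequalities and using $p\le\frac12$, we get

$$L\alpha^2\,\mathbb E\,e(y_{k+1})+\mathbb EV_{k+1}\le(L\alpha^2-\alpha/2)\,e(y_k)+V_k+p\alpha\,e(y_0).$$

The coefficient of $e(y_k)$ is $k(k+2)/(16L)$. It vanishes at $k=0$ and is at most $L\alpha_k^2$ afterwards. Summing over $k$ and using $\sum_{k=0}^m\alpha_{k+1}\le\frac5{32L}(m+2)^2$ proves the error bound.

The cost bound follows from $b\le\min\{n,\lceil\mathcal L(k+2)/(Lp)\rceil\}$. ∎

## B Analysis of a single block

Put $t=\|x-a_*\|_\infty$ and

$$g_l=P_l-\tfrac12\|x-a_*\|^2,\qquad D_l=P_l-P_{l+1}=g_l-g_{l+1}.$$

Expanding the square gives

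$$g_l=(a_*-a_l,x-a_*)+\frac12\|a_*-a_l\|^2+G_l\Big(r_lS\Big(\frac{x-a_{l+1}}{r_l}\Big)-\frac{T_l}4\Big).$$

Hence $g_l$ is convex, with smoothness constant $G_l/(r_l\delta)=32K^2\theta$.

We have $\|a_*-a_l\|_\infty\le\frac{32}{31}r_l$ and $\|a_*-a_{l+1}\|_\infty\le T_l/31$. The first term of $g_l$ therefore has absolute value at most $\frac2{31}G_lt$, and the second lies in $[0,G_lT_l/30]$. Since $r_l\delta/2\le T_l/64$,

$$t-\frac{T_l}{31}-\frac{T_l}{64}\le r_lS\Big(\frac{x-a_{l+1}}{r_l}\Big)\le t+\frac{T_l}{31}.$$

It follows that

$$|g_l-G_l(t-T_l/4)|\le G_l(t+T_l)/15.\tag{12}$$

Applying (12) at level $l+1$ gives $|g_{l+1}|\le G_l(t+T_l)/30$. Hence

$$|D_l-G_l(t-T_l/4)|\le G_l(t+T_l)/10,$$

and so

$$D_l\le0\ \text{ if }t\le\tfrac18T_l,\qquad D_l\ge\rho_l\ \text{ if }t\ge\tfrac49T_l.\tag{13}$$

We also record that

$$\|\nabla g_l\|\le\tfrac{32}{31}\sqrt K\,r_l+G_l\le1.1G_l,\qquad\|\nabla D_l\|\le2G_l,\qquad G_l^2/\rho_l=320K\theta.\tag{14}$$

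*Proof of Lemma 3.* Suppose $t\ge\frac49T_l$. By (13), every term of $h$ with index $k\ge l$ equals $D_k-\rho_k/2$. By (12), $g_k\to0$ pointwise. These terms therefore sum to $g_l-\frac12\sum_{k\ge l}\rho_k$. This proves (6) on the set $\{t\ge\frac49T_l\}$. It also proves that the series for $h$ converges at every $x\ne a_*$.

The hypothesis of the lemma gives $t\ge(\frac12-\frac1{31})T_l>\frac49T_l$. Thus (6) holds near $x$, and $\phi(x)\ge H_{\rho_l}(D_l)\ge\rho_l/2\ge\frac25K\gamma^{2l}$. ∎

*Proof of Lemma 4.* Clearly $h\ge0$, and (13) gives $h(a_*)=0$. With $T_{-1}=\infty$, the open sets

$$U_l=\{\tfrac49T_{l+1}<t<\tfrac18T_{l-1}\},\qquad l\ge0,$$

cover $\mathbb R^K\setminus\{a_*\}$. On $U_l$, the terms of $h$ before $l$ vanish and those after $l$ telescope. Hence

$$h=\max_{0\le\lambda\le1}\Big\{\lambda g_l+(1-\lambda)g_{l+1}-\frac{\rho_l\lambda^2}2\Big\}-\frac12\sum_{k>l}\rho_k\quad\text{on }U_l.\tag{15}$$

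The right side is convex. Its gradient is $\lambda\nabla g_l+(1-\lambda)\nabla g_{l+1}$, where $\lambda=H'_{\rho_l}(D_l)$. By (14), this gradient has Lipschitz constant at most

$$32K^2\theta+4G_l^2/\rho_l\le112K^2\theta.$$

On $U_l$, the terms $l$ and $l+1$ alone give $h\ge(\rho_l\lambda^2+\rho_{l+1})/2$. Therefore

$$\|\nabla h\|^2\le8(\lambda^2G_l^2+G_{l+1}^2)=2560K\theta(\rho_l\lambda^2+\rho_{l+1})\le5120K\theta\,h.$$

It remains to examine $a_*$. For small $t>0$, choose $l$ with $\frac49T_{l+1}<t\le\frac49T_l$. Then (12), (14) and (15) give $h=O(t^2)$ and $\|\nabla h\|=O(t)$, with constants depending on $K$ and $\theta$. So $h$ is continuously differentiable, with $\nabla h(a_*)=0$. The local convexity and smoothness bounds hold along every segment that avoids $a_*$, and by continuity they hold along all segments.

Finally, $\|a_*\|^2\le(\frac{32}{31})^2K\le2K$. Equations (12) and (15) give $h\le\frac{16}{15}G_0t$ everywhere. At $x=0$ we have $t\le\frac{32}{31}$, so $h(0)\le18K$ and $\phi(0)\le19K$. ∎

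## C Matching upper bounds

**General convex problems.** We use the modified AMSVRG of [1], in which $y_0$ is the preceding output and $z_0=0$ in every stage. The first stage has $y_0=0$. The initial doubly exponential decrease follows an idea of [18].

Put $\epsilon_0=LR^2/2$, $\bar\epsilon=\mathcal LR^2/n$ and $\epsilon_{s+1}=\min\{\epsilon_s/2,\sqrt{\epsilon_s\bar\epsilon}\}$. In stage $s$, take

$$p=\frac{\epsilon_{s+1}}{5\epsilon_s},\qquad m=\Big\lceil4R\sqrt{L/\epsilon_{s+1}}\Big\rceil.$$

By Lemma 1 and induction, the expected error after this stage is at most $\epsilon_{s+1}$. We stop once $\epsilon_{s+1}\le\epsilon$.

While $\epsilon_s>4\bar\epsilon$, a stage costs $O(n)$ and replaces $\epsilon_s/\bar\epsilon$ by its square root. This ratio starts below $n$, so there are $O(\log\log(4n))$ such stages.

Every later stage halves $\epsilon_s$ and costs $O(\min\{\mathcal LR^2/\epsilon_{s+1},\,nR\sqrt{L/\epsilon_{s+1}}\})$, because both terms are at least $n/2$. These bounds grow geometrically, and the last such stage has $\epsilon_{s+1}>\epsilon/2$. Summing them completes the proof of Theorem 2.

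**Strongly convex problems.** Set both $y_0$ and $z_0$ to the preceding output, and take

$$\zeta=\min\Big\{\frac12,\sqrt{\frac{\mathcal L}{n\mu}}\Big\},\qquad p=\frac\zeta5,\qquad m=\Big\lceil\sqrt{\frac{32L}{\mu\zeta}}\Big\rceil.$$

By Lemma 1 and strong convexity, each stage multiplies the expected error by at most $\zeta$.

If $\mathcal L/\mu\le n/4$, then $B=\mathcal L/\mu$. Each stage costs $O(n)$, and $\log(1/\zeta)=\Theta(\log(1+n/B))$. This gives the bound of Theorem 3. The same gain for large $n$ was shown for SVRG in [10].

Otherwise $B\ge n/4$, and the required bound is $O(B\log(1/\epsilon))$. A stage halves the expected error at cost $O(\min\{\mathcal L/\mu,\,n\sqrt{L/\mu}\})$. If $L_{\max}<\infty$, then by (4) Katyusha halves it at cost $O(\sqrt{nL_{\max}/\mu})$. Repeating the cheaper procedure completes the proof of Theorem 3. ∎
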